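# Depth-Independent Neural Pruning via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets allow a layer of a neural network to be pruned with an error guarantee for every bounded input, without looking at any data. In a deep network, the usual analysis adds the errors of the layers, so the number of neurons that each layer must keep grows with the square of the depth.

We prove that no dependence on the depth is needed. Take any fully connected network with a non-decreasing 1-Lipschitz activation, arbitrary biases, and weight matrices of stable rank at most $r$. We give an efficient, data-independent algorithm that keeps $O(r^2\varepsilon^{-2}\log^2(2/\varepsilon))$ neurons per layer. Simultaneously for all inputs in the unit ball, the output changes by at most $\varepsilon$ times the product of the spectral norms. The bound involves neither the depth, the original widths, nor the input and output dimensions, and its dependence on $\varepsilon$ is optimal up to the logarithm. We also show that a bias-free ReLU network can be reduced to $O(\varepsilon^{-2})$ neurons *in total*, with error $\varepsilon$ times the product of the Frobenius norms. This is optimal up to a constant.

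## 1 Introduction

A trained network can often lose most of its neurons and still compute nearly the same function. Removing whole neurons is attractive because the result is again a dense network, which needs no special implementation. Most pruning methods choose the neurons by looking at data, so they say little about inputs that are unlike that data.

Mussay et al. (2020) addressed this by treating the neurons of a layer as the input points of a coreset. Their algorithm samples neurons according to the weights alone, and approximates the next layer on every input of bounded norm. They left the composition of layers to future work. A user, however, needs a guarantee on the **output of the whole network**.

The standard route to such a guarantee gives each of the $L$ layers an error budget of $\varepsilon/L$. Sampling error decays as the inverse square root of the sample size, so this costs a factor $L^2$ in the width. Some loss is inherent in importance sampling: it can fail completely unless the sample size grows with $L$ (Proposition 5). It is therefore natural to ask whether deeper networks must remain wider after pruning.

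We show that they need not. A non-decreasing 1-Lipschitz activation can depart from the identity only by reducing the norm of the signal. Hence the *total* nonlinearity that an input meets on its way through a normalized network is bounded, however many layers there are. We construct coresets that reproduce the linear part of each layer exactly and the nonlinear part without bias. Their errors can then be charged to this bounded total.

**Our Contributions:** We give a data-independent pruning algorithm with a worst-case guarantee for the whole network, whose width depends only on the accuracy and the stable ranks, and polynomially on both. To our knowledge it is the first such algorithm. It applies to ReLU, leaky ReLU, sigmoid, tanh, softplus and soft-clipping. For bias-free ReLU networks we also determine the optimal total number of neurons under Frobenius norm bounds. Table 1 summarizes the results.

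| Guarantee | Neurons that suffice | Lower bound |
|---|---|---|
| Error $\varepsilon\Lambda$ on all inputs (Theorem 6) | $O(r^2\varepsilon^{-2}\log^2(2/\varepsilon))$ per layer | width $\Omega(r\varepsilon^{-2})$ |
| Error $\varepsilon\Lambda$ on any fixed input (Corollary 10) | $O(r\varepsilon^{-2}\log(2r/\varepsilon))$ per layer | |
| Error $\varepsilon\Lambda_F$ on all inputs, bias-free ReLU (Theorem 7) | $O(\varepsilon^{-2})$ in total | $\Omega(\varepsilon^{-2})$ |

*Table 1: Bounds at constant failure probability, for inputs in the unit ball. Here $\Lambda$ and $\Lambda_F$ are the products of the spectral and Frobenius norms. The upper bounds hold for every depth, width and dimension.*

## 2 Related Work

### 2.1 Coresets

In the sensitivity framework (Langberg and Schulman, 2010; Braverman et al., 2016), points are sampled by importance and weighted by their inverse probabilities. For one hidden layer, sampling at the rate $m^{-1/2}$ goes back to Maurey and Barron (1993); see also Bach (2017). Reis and Rothvoss (2026) proved that a sum of absolute values of linear forms on $\mathbb R^d$ has a multiplicative coreset of size $O(d/\varepsilon^2)$. All of these results concern a single sum.

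Our construction for one layer combines two known devices: least squares on a leverage-score sample (Drineas et al., 2006), and the difference estimator of survey sampling (Cassel et al., 1976). The new point is how this combination behaves under composition.

### 2.2 Model Compression

**Neural pruning:** Refitting the outgoing weights after removing neurons is common practice (He et al., 2017; Chee et al., 2022), but those fits use data. Wang et al. (2026) give a data-free uniform guarantee for deep networks by matching derivatives. It requires analytic activations, and the retained width depends on the input dimension.

**Norm-based compression:** We measure error against the product of the spectral norms, as in Bartlett et al. (2017). On this scale, Arora et al. (2018) truncate each matrix to rank $O(rL^2/\varepsilon^2)$. Hsu et al. (2021) sample neurons under stable-rank bounds, and Barron and Klusowski (2018) sample paths. Both obtain average-case guarantees with polynomial dependence on $L$.

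Golowich et al. (2018) proved depth-independent generalization bounds under a bounded product of Frobenius norms; see also Sellke (2023). They observed that such a network, unless it is negligible, has a layer that is nearly of rank one. Lemma 15 below is a related statement with an exponential rate. Our main theorem needs no such hypothesis: its product of Frobenius norms may be as large as $r^{L/2}\Lambda$.

**Coreset-based model compression:** The closest work is Mussay et al. (2020). Tukan et al. (2022) refine its sampling probabilities, again one layer at a time. Baykal et al. (2019) and Liebenwein et al. (2020) bound the error of the whole network. Their coresets depend on data, their guarantees concern a random input, and their sizes contain a factor $L^2$.

Two more ideas in our analysis come from elsewhere. Common activations are firmly nonexpansive (Combettes and Pesquet, 2020), which is inequality (1) below. Repeatedly covering images of balls by smaller balls is the classical way to bound the dimension of an attractor (Douady and Oesterlé, 1980).

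## 3 Method

We begin with the construction for one layer and the reason it composes well. Formal definitions and statements follow, and the proofs are in the Appendix.

### 3.1 A Coreset That Is Exact on the Linear Part

Consider a layer with incoming matrix $W$ and outgoing matrix $U$. It receives a vector $z$ in the column space $V$ of $W$, and passes $U\phi(z)$ to the next layer. We replace this by $UR\phi(z)$, where the matrix $R$ has nonzero columns only in a small set $C$. Only the neurons in $C$ are then needed. As in Mussay et al. (2020), all neurons of the next layer share one coreset, each with its own weights. Unlike their algorithm, ours does more than rescale the old weights.

Write $\phi(z)=z-\psi(z)$. If $\phi$ is non-decreasing and 1-Lipschitz in each coordinate, then so is $\psi$. The increments of $\phi$ and $\psi$ therefore have the same sign in each coordinate, which gives

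$$\|\phi(z)-\phi(z')\|^2+\|\psi(z)-\psi(z')\|^2\le\|z-z'\|^2. \tag{1}$$

Suppose that $\phi(0)=0$ and that all matrices have spectral norm at most one. Then (1) implies $\sum_i\|\psi(z_i)\|^2\le\|x\|^2$ along the trajectory $z_1,z_2,\dots$ of an input $x$. To exploit this we require two properties:

$$Rz=z\ \text{ for all } z\in V,\qquad \mathbb E R=I.$$

The first makes the error of a layer depend only on $\psi(z)$. The second makes the errors of different layers add in squares. Algorithm 1 obtains the two properties from two separate samples. A *sampling matrix* for a distribution $p$ is the diagonal matrix $\sum_{t=1}^m e_{j_t}e_{j_t}^T/(mp_{j_t})$, where $j_1,\dots,j_m$ are drawn independently from $p$.

> **Algorithm 1: Layer-Coreset$(W,U,m)$**
>
> **Input:** Nonzero incoming and outgoing matrices $W,U$, and a sample size $m$.
> **Output:** A set $C$ of at most $2m$ neurons, and a matrix $R$ whose columns outside $C$ are zero.
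>
> 1. Let the columns of $Q$ be an orthonormal basis of $V$. Let $\ell_j$ be the squared norm of row $j$ of $Q$, and let $u_j$ be column $j$ of $U$.
> 2. Set $p_j:=\dfrac{\ell_j}{2\dim V}+\dfrac{\|u_j\|^2}{2\|U\|_F^2}$. Discard the neurons with $p_j=0$, which have no nonzero weights.
> 3. Draw sampling matrices $S$ until $\frac12I\preceq Q^TSQ\preceq 2I$. Set $\Pi:=Q(Q^TSQ)^{-1}Q^TS$.
> 4. Draw one more sampling matrix $D$, independently.
> 5. Return $C:=\{j: S_{jj}+D_{jj}>0\}$ and $R:=\Pi+D(I-\Pi)$.

### 3.2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the Euclidean unit ball. For a random vector, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The symbol $\lesssim$ hides absolute constants.

**Definition 1 (network).** A network of depth $L$ computes $f(x)=y_L$, where
$$y_1=A_1x+b_1,\qquad y_{i+1}=A_{i+1}\phi(y_i)+b_{i+1}.$$
The activation $\phi:\mathbb R\to\mathbb R$ is non-decreasing and 1-Lipschitz, and acts on each coordinate. For $r\ge1$, the network is *$r$-stable with scales* $s_1,\dots,s_L>0$ if $\|A_i\|\le s_i$ and $\|A_i\|_F^2\le rs_i^2$ for all $i$. For inputs of norm at most $\beta$, put
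$$\Lambda=\beta\prod_i s_i,\qquad \Lambda_F=\beta\prod_i\|A_i\|_F .$$

Every network with nonzero matrices satisfies this definition with $s_i=\|A_i\|$ and with $r$ equal to its largest stable rank $\|A_i\|_F^2/\|A_i\|^2$.

**Normalization.** Let $y_i^0$ be the value of $y_i$ at $x=0$, and let $\beta_i=\beta s_1\cdots s_i$. Define
$$W_i=\frac{A_i}{s_i},\qquad z_i=\frac{y_i-y_i^0}{\beta_i},\qquad \phi_i(z)=\frac{\phi(y_i^0+\beta_iz)-\phi(y_i^0)}{\beta_i}.$$
Then $z_1=W_1(x/\beta)$ and $z_{i+1}=W_{i+1}\phi_i(z_i)$, with $\|W_i\|\le1$ and $\|W_i\|_F^2\le r$. Each coordinate of $\phi_i$ is non-decreasing, 1-Lipschitz and zero at zero.

If we delete neurons and change the matrices $W_i$, the inverse substitution gives an ordinary network with activation $\phi$ and adjusted biases. An output error of $\varepsilon$ becomes $\varepsilon\Lambda$.

Besides symmetrization and the Sudakov–Fernique inequality (see Vershynin, 2018), we use three known results. Throughout, $\zeta_1,\zeta_2,\dots$ are independent uniform signs.

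**Theorem 2 (Bonami, 1970).** For Euclidean vectors $a,y_1,\dots,y_m$ and $p\ge2$,
$$\Big\|a+\sum_t\zeta_ty_t\Big\|_{L^p}^2\le\|a\|^2+(p-1)\sum_t\|y_t\|^2 .$$

This vector form follows from scalar hypercontractivity applied to the norm, because the noise operator is an average.

**Theorem 3 (matrix Chernoff; Tropp, 2012).** Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. If $\mathbb EY\preceq I$, then $\mathbb Ee^{\|Y\|/b}\le ke^{(e-1)/b}$. If $\mathbb EY=I$, then $\frac12I\preceq Y\preceq2I$ with probability at least $1-2ke^{-1/(8b)}$.

**Theorem 4 (ellipsoids; Talagrand, 2014; Dirksen, 2015).** Let $M$ be a matrix.

1. The ellipsoid $M\mathbb B$ contains a $\frac12$-net of itself with at most $\exp(O(\|M\|_F^2))$ points.
2. Let $(Z_z)_{z\in M\mathbb B}$ be a real process with continuous paths and $Z_0=0$. Suppose that $\|Z_z-Z_{z'}\|_{L^p}\le b\sqrt p\,\|z-z'\|$ for all $z,z'$ and all $p\ge2$. Then, for all $p\ge1$,
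$$\big\|\sup_z|Z_z|\big\|_{L^p}\lesssim b\,(\|M\|_F+\sqrt p\,\|M\|).$$

Part 1 is Sudakov's inequality, and part 2 is generic chaining on an ellipsoid.

### 3.3 Main Theoretical Results

We first show that a new construction is needed. On the following network, the sampling distribution of Mussay et al. (2020) is uniform by symmetry.

**Proposition 5 (importance sampling depends on the depth).** For every $L\ge2$ and every even width, there is a 2-stable ReLU network with unit scales, and a unit input, with the following property. Replace each hidden layer by $m$ independent uniform samples with inverse-probability weights. Then the output error exceeds $\frac12$ with probability at least $1-\sqrt2\,e^{-(L-1)/(12m)}$.

The proof is in Appendix A.1. Algorithm 2 avoids this loss.

> **Algorithm 2: Network-Coreset$(f,\tau,m)$**
>
> **Input:** A network with its scales and input radius, a threshold $\tau\in(0,\frac12]$, and a sample size $m$.
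> **Output:** A network $\tilde f$ with the same depth and activation, and at most $2m$ neurons in each hidden layer.
>
> 1. Normalize $f$. In every $W_i$, set to zero the singular values that are at most $\tau$. If a matrix becomes zero, return the constant network $f(0)$.
> 2. For $i=1,\dots,L-1$, independently compute $(C_i,R_i):=$ Layer-Coreset$(W_i,W_{i+1},m)$.
> 3. Replace each $W_{i+1}$ by $W_{i+1}R_i$, and delete the neurons of layer $i$ outside $C_i$.
> 4. Undo the normalization.

**Theorem 6 (depth-independent pruning).** There are absolute constants $c_0,c\ge5$ such that the following holds. Let $f$ be an $r$-stable network, let $\varepsilon,\delta\in(0,1)$, and let
$$m\ge\frac{c\,r}{\varepsilon^2}\Big(r+\log\frac1\delta\Big)\log^2\frac2\varepsilon .$$
Let $\tilde f$ be the output of Network-Coreset$(f,\varepsilon/c_0,m)$. Then, with probability at least $1-\delta$,
$$\forall x\in\beta\mathbb B:\qquad\|f(x)-\tilde f(x)\|\le\varepsilon\Lambda .$$
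The algorithm uses one singular value decomposition per layer and an expected polynomial number of further arithmetic operations.

The proof is in Appendix A.3. The input may be chosen by an adversary who has seen $\tilde f$. For spectrally normalized networks $\Lambda=\beta$. In general $\Lambda$ can grow with $L$, but rescaling the last layer in Theorem 8 shows that the error must be proportional to it.

If the error is measured against $\Lambda_F$, the depth can be reduced as well.

**Theorem 7 (optimal total size).** Let $f$ be a ReLU network without biases, and let $\varepsilon\in(0,1)$. There is a ReLU network $\tilde f$ without biases, of depth $O(\log(2/\varepsilon))$ and with $O(\varepsilon^{-2})$ hidden neurons in total, such that
$$\forall x\in\beta\mathbb B:\qquad\|f(x)-\tilde f(x)\|\le\varepsilon\Lambda_F .$$
Its product of Frobenius norms is at most twice that of $f$.

The proof, in Appendix A.4, samples the neurons of the first layers at geometrically decreasing rates and adds one neuron to each of these layers. We make no claim about its running time.

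The next lower bound applies to every compression method, whether or not it is based on pruning.

**Theorem 8 (lower bound).** Let $r\ge1$ and $0<\varepsilon\le1/16$. There is a bias-free $r$-stable ReLU network $f$ of depth two, with unit scales, such that the following holds. Every network that is within $\varepsilon$ of $f$ on $\mathbb B$, whatever its depth $L\ge2$ and its weights, has at least $r/(400\varepsilon^2)$ neurons in its first hidden layer. For $r=\beta=1$, this network has $\Lambda_F=1$.

The proof is in Appendix A.5.

### 3.4 From Coreset per Layer to Coreset per Network

Consider the matrices after step 1 of Algorithm 2, and let $V_i$ be the column space of $W_i$. Its dimension is at most
$$n:=r/\tau^2 .$$
Define maps from $V_i$ to $V_{i+1}$ by
$$T_i(z)=W_{i+1}\phi_i(z),\qquad\tilde T_i(z)=W_{i+1}R_i\phi_i(z).$$
Put $F_i=T_{L-1}\circ\dots\circ T_i$ and $\tilde F_i=\tilde T_{L-1}\circ\dots\circ\tilde T_i$, with $F_L$ and $\tilde F_L$ the identity. The normalized pruned network computes $\tilde F_1(W_1x)$. In the analysis we keep the coordinates of deleted neurons, which is harmless because $R_i$ never reads them.

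The main step is that a composition of any length is both stable and accurate.

**Lemma 9 (composition).** Let $q\ge1$ and $m\ge\max\{1152\,qn,\ 16n\ln(4n)\}$. For every $i$ and all fixed $z,z'\in V_i$,
$$\|\tilde F_i(z)-\tilde F_i(z')\|_{L^{2q}}\le\|z-z'\|,\qquad\|\tilde F_i(z)-F_i(z)\|_{L^{2q}}\le\tau\|z\| .$$

For an input that is chosen independently of the samples, this already gives a width that is nearly linear in $r$.

**Corollary 10.** In the setting of Theorem 6, assume only that $m\ge c\,r\varepsilon^{-2}\log(2r/(\varepsilon\delta))$. Then each fixed $x\in\beta\mathbb B$ satisfies $\|f(x)-\tilde f(x)\|\le\varepsilon\Lambda$ with probability at least $1-\delta$.

Both statements are proved in Appendix A.2.

To cover all inputs at once, we cannot take a net of the input ball, whose dimension is unrestricted. Nor can we multiply the Lipschitz constants of the pruned layers, since each may exceed one. Instead we show that the image of the ball after $i$ pruned layers is typically covered by $e^{O(ri)}$ balls of radius $2^{-i}$. This cover is independent of the later layers, so Lemma 9 applies to its centers. We then use a chaining argument that refines the scale once per layer.

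## 4 Conclusion

We showed that a fully connected network can be pruned, without data and with a guarantee for every bounded input, to a width that depends only on its stable ranks and on the relative accuracy. For bias-free ReLU networks under Frobenius norm bounds, the optimal total size is $\Theta(\varepsilon^{-2})$.

A factor $r\log^2(2/\varepsilon)$ remains between Theorems 6 and 8. We do not know whether a guarantee for all inputs and all depths requires the second factor of $r$. Our results are theoretical: we have not optimized the constants or run experiments. Convolutional, residual and attention layers are natural next cases.

## A Appendix

### A.1 Proof of Proposition 5

Divide each hidden layer into two groups of equal size. Let the two columns of $A_1$ be the normalized indicator vectors of the groups. Put $A_i=A_1A_1^T$ for $1<i<L$, and $A_L=A_1^T$. Every matrix has spectral norm 1 and squared Frobenius norm 2, and the network maps $(1,0)$ to itself.

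Sampling a layer multiplies the signal by an independent copy of $Z=\frac2m\mathrm{Bin}(m,\frac12)$. This variable lies in $[0,2]$, and has mean 1 and variance $1/m$. Therefore
$$1-\mathbb E\sqrt Z=\tfrac12\mathbb E(\sqrt Z-1)^2\ge\frac{\mathbb E(Z-1)^2}{2(1+\sqrt2)^2}\ge\frac1{12m}.$$
Apply Markov's inequality to the square root of the product of the $L-1$ factors. The product is at least $\frac12$ with probability at most $\sqrt2e^{-(L-1)/(12m)}$. ∎

### A.2 Proofs of Lemma 9 and Corollary 10

In this section and the next we work with the normalized network, so $x\in\mathbb B$.

**Bound on the truncation error.**

**Lemma 11.** Step 1 of Algorithm 2 changes the output by at most $\sqrt2\,\tau$ on $\mathbb B$.

*Proof.* Let $h$ and $h'$ be corresponding vectors in the original and the truncated network. We claim that $\|h-h'\|^2+2\tau^2\|h'\|^2$ never increases. This is clear for an activation, which is 1-Lipschitz and fixes zero.

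For a matrix $W$, let $P$ project onto the right singular vectors with singular value at most $\tau$, including the kernel. The truncated matrix is $W'=W(I-P)$. The ranges of $W'$ and $WP$ are orthogonal, so
$$\begin{aligned}\|Wh-W'h'\|^2&=\|W'(h-h')\|^2+\|WPh\|^2\\&\le\|(I-P)(h-h')\|^2+2\tau^2\|P(h-h')\|^2+2\tau^2\|Ph'\|^2\\&\le\|h-h'\|^2+2\tau^2\|Ph'\|^2 .\end{aligned}$$
Also $\|W'h'\|^2\le\|h'\|^2-\|Ph'\|^2$. This proves the claim. At the input, the quantity is at most $2\tau^2$. ∎

If a truncated matrix is zero, Lemma 11 already proves Theorem 6 and Corollary 10. From now on, all $W_i$ are truncated and nonzero.

**Bounds for one layer.** Fix a hidden layer $i$, write $U=W_{i+1}$, and drop the index $i$ elsewhere. Assume that $m\ge16n\ln(4n)$. For a nonnegative diagonal matrix $D$, write $\|y\|_D^2=y^TDy$. The sampling probabilities satisfy
$$\ell_j\le2np_j,\qquad\|u_j\|^2\le2rp_j. \tag{2}$$
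By Theorem 3 with $b=2n/m$, each draw of $S$ is accepted with probability at least $\frac12$. This also gives the running time in Theorem 6. Define
$$X=\max\{\|Q^TDQ\|,\ \|UDU^T\|\}.$$

**Lemma 12.** For $1\le\theta\le m/(2n)$, we have $\mathbb Ee^{\theta X}\le e^{3\theta}$ and $\|X\|_{L^\theta}\le4$.

Moreover, let $z,z'\in V$ and $\rho=\|z-z'\|$. Let $g$ be any vector with $|g_j|\le|z_j-z'_j|$ for all $j$, and put $\bar g=(I-\Pi)g$. Then
$$\|\Pi g\|^2\le2\|g\|_S^2\le4\rho^2,\qquad g_j^2\le2np_j\rho^2,\qquad\bar g_j^2\le18np_j\rho^2,\qquad\|\bar g\|_D\le3\sqrt X\rho. \tag{3}$$

*Proof.* Apply Theorem 3 to the block-diagonal matrix with blocks $Q^TDQ$ and $UDU^T$, the latter restricted to the range of $U$. Its dimension is at most $2n$, and its mean is at most $I$. By (2), its summands have norm at most $b=2n/m$. Thus $\mathbb Ee^{X/b}\le2ne^{(e-1)/b}\le e^{3/b}$.

Jensen's inequality gives $\mathbb Ee^{\theta X}\le e^{3\theta}$ for all $\theta\in[0,1/b]$. The moment bound follows from $X^\theta\le4^\theta e^{\theta(X/4-1)}$.

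The map $\Pi$ is the orthogonal projection onto $V$ for the seminorm $\|\cdot\|_S$. By the acceptance condition,
$$\|\Pi g\|^2\le2\|\Pi g\|_S^2\le2\|g\|_S^2\le2\|z-z'\|_S^2\le4\rho^2 .$$
Every $y\in V$ satisfies $y_j^2\le\ell_j\|y\|^2$ and $\|y\|_D\le\sqrt X\|y\|$. Applying these bounds to $y=z-z'$ and to $y=\Pi g$ gives the rest of (3). ∎

We have $R-I=(D-I)(I-\Pi)$, which vanishes on $V$. Hence the error of the layer is
$$\xi(z):=\tilde T(z)-T(z)=-U(D-I)(I-\Pi)\psi(z)\qquad(z\in V). \tag{4}$$
Let $j_1,\dots,j_m$ be the indices that define $D$. For a vector $\bar g$, put $Y_t=u_{j_t}\bar g_{j_t}/(mp_{j_t})$. By (2),
$$\sum_tY_t=UD\bar g,\qquad\sum_t\|Y_t\|^2\le\frac{2r}m\|\bar g\|_D^2. \tag{5}$$

**Charging the error to the lost norm.**

**Lemma 13.** Let $m$ and $q$ be as in Lemma 9. Fix $z,z'\in V$, and put $\rho=\|z-z'\|$ and $g=\psi(z)-\psi(z')$. Fix a linear map $A$, a vector $a$ and a number $\Phi$ such that
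$$\|A\|^2\le2,\qquad\Phi\ge\tau^2\rho^2,\qquad\|a\|^2\le\Phi-\tau^2\|g\|^2 .$$
Then $\mathbb E\|a+A(\xi(z)-\xi(z'))\|^{2q}\le\Phi^q$.

*Proof.* We may assume that $\rho>0$. Condition on $S$, and let $\bar g=(I-\Pi)g$. By (4) and (5), $\xi(z)-\xi(z')=-\sum_t(Y_t-\mathbb E_DY_t)$. Symmetrization of the convex function $y\mapsto\|a+Ay\|^{2q}$, followed by Theorem 2 and (5), gives
$$\mathbb E_D\|a+A(\xi(z)-\xi(z'))\|^{2q}\le\mathbb E_{D,\zeta}\Big\|a+2A\sum_t\zeta_tY_t\Big\|^{2q}\le\mathbb E_D\Big(\|a\|^2+\frac{32qr}m\|\bar g\|_D^2\Big)^q .$$
Our assumption on $m$ gives $32qr/m\le\tau^2/36$. Put $\lambda=q\tau^2/(36\Phi)$. Since $(1+y)^q\le e^{qy}$ for $y\ge-1$, the last expression is at most
$$\Phi^q\,e^{-36\lambda\|g\|^2}\,\mathbb E_De^{\lambda\|\bar g\|_D^2}.$$
It remains to prove that $\mathbb Ee^{\lambda\|\bar g\|_D^2}\le e^{36\lambda\|g\|^2}$.

If $Z$ is a sum of independent variables with values in $[0,1]$, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$, because $e^y\le1+2y$ on $[0,1]$. Note that $\lambda\rho^2\le q/36$. By (3), each of the $m$ terms of $\lambda\|\bar g\|_D^2$ is at most $18n\lambda\rho^2/m\le1$. Also $\|\bar g\|^2\le2\|g\|^2+4\|g\|_S^2$. Therefore
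$$\mathbb E_De^{\lambda\|\bar g\|_D^2}\le e^{2\lambda\|\bar g\|^2}\le e^{4\lambda\|g\|^2}e^{Z},\qquad Z:=8\lambda\|g\|_S^2 .$$
Each term of $Z$ is at most $16n\lambda\rho^2/m\le1$. So, for an unconditioned sampling matrix $S$, we have $\mu:=\mathbb Ee^Z\le e^{16\lambda\|g\|^2}$.

The algorithm conditions $S$ on an event of probability at least $\frac12$. Since $e^Z-1\ge0$, the conditional expectation of $e^Z$ is at most $1+2(\mu-1)\le\mu^2\le e^{32\lambda\|g\|^2}$. This proves the required bound. ∎

**Proof of Lemma 9.** For the first inequality, apply Lemma 13 with $A=I$, $a=T(z)-T(z')$ and $\Phi=\rho^2$. By (1), $\|a\|^2\le\rho^2-\|g\|^2$, so the hypotheses hold. We obtain
$$\mathbb E\|\tilde T(z)-\tilde T(z')\|^{2q}\le\|z-z'\|^{2q}.$$
The layers are sampled independently, so we may condition on the earlier layers and iterate.

For the second inequality, define $\Phi(z,y)=\|z-y\|^2+\tau^2\|z\|^2$ for $z,y\in V$. Apply Lemma 13 with
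$$z'=0,\qquad Aw=(w,\tau w),\qquad a=\big(T(z)-T(y),\ \tau T(z)\big),\qquad\Phi=\Phi(z,y).$$
Here $g=\psi(z)$, and (1) gives $\|a\|^2\le\|z-y\|^2+\tau^2(\|z\|^2-\|g\|^2)$, as required. Since $\xi(0)=0$, the conclusion reads
$$\mathbb E\,\Phi(\tilde T(z),T(y))^q\le\Phi(z,y)^q .$$
Iterating from $y=z$ gives $\mathbb E\|\tilde F_i(z)-F_i(z)\|^{2q}\le(\tau\|z\|)^{2q}$. ∎

**Proof of Corollary 10.** Take $q=1+\ln(1/\delta)$. For large enough $c$, Lemma 9 applies. By Markov's inequality, $\|\tilde F_1(W_1x)-F_1(W_1x)\|\le e\tau$ with probability at least $1-\delta$. With Lemma 11, the error is at most $(e+\sqrt2)\tau\le\varepsilon$. ∎

### A.3 Proof of Theorem 6

Let $z_i(x)$ and $\tilde z_i(x)$ be the trajectories of $W_1x$ under the maps $T_i$ and $\tilde T_i$. Let $X_i$ be the variable $X$ of layer $i$. Put
$$k=\lceil\log_2(1/\tau)\rceil,\qquad q_0=1+\ln(1/\delta),\qquad q=4c_1rk+q_0,$$
where $c_1\ge1$ is the absolute constant in (7) below. Once $c_0$ is fixed, a large enough $c$ makes $m$ exceed any given constant multiple of $nk^2(r+q_0)$. Since $\ln(4n)\lesssim rk$, the hypotheses of Lemma 9 then hold.

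**Bound on the first $k$ layers.** Let $\eta_i=\sup_{z\in2W_i\mathbb B}\|\tilde T_i(z)-T_i(z)\|$. Define $Y_t(z)$ as in (5), with $\bar g=(I-\Pi)\psi(z)$, and let $Z_z=\|\sum_t\zeta_tY_t(z)\|$. By (4) and symmetrization conditional on $S$,
$$\|\eta_i\|_{L^{q_0}}\le2\big\|\sup_{z\in 2W_i\mathbb B}Z_z\big\|_{L^{q_0}}.$$
Given $S$ and the indices $j_t$, Theorem 2 with (5) and (3) shows that, for all $p\ge2$,
$$\|Z_z-Z_{z'}\|_{L^p}\le3\sqrt{2rX_i/m}\,\sqrt p\,\|z-z'\| .$$
Apply Theorem 4(2) with $M=2W_i$, and then average over the samples using Lemma 12. This gives $\|\eta_i\|_{L^{q_0}}\lesssim\sqrt{r(r+q_0)/m}$, which is at most $\tau/(ek)$ for our $m$. By Minkowski's and Markov's inequalities, the event
$$\mathcal E=\Big\{\sum_{i<\min(k,L)}\eta_i\le\tau\Big\}$$
has probability at least $1-e^{-q_0}\ge1-\delta/2$.

We claim that on $\mathcal E$, for all $x\in\mathbb B$ and all $i\le\min(k,L)$,
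$$\|\tilde z_i(x)-z_i(x)\|\le\sum_{l<i}\eta_l\le\tau. \tag{6}$$
This is clear for $i=1$. Suppose it holds for some $i<\min(k,L)$. The nonzero singular values of $W_i$ exceed $\tau$, so every vector of $V_i$ of norm at most $\tau$ lies in $W_i\mathbb B$. Since $z_i(x)\in W_i\mathbb B$, we get $\tilde z_i(x)\in2W_i\mathbb B$. As $T_i$ is 1-Lipschitz, the next layer increases the error by at most $\eta_i$. This proves (6).

If $L\le k$, the theorem follows from (6) and Lemma 11. Assume from now on that $L>k$.

**Bound on the covering numbers.** Fix $z,z'\in V_i$, and put $\rho=\|z-z'\|$ and $g=\phi_i(z)-\phi_i(z')$. Then
$$\tilde T_i(z)-\tilde T_i(z')=U\,\Pi g+UD^{1/2}\cdot D^{1/2}\bar g .$$
By (3), $\|\Pi g\|\le2\rho$ and $\|D^{1/2}\bar g\|\le3\sqrt{X_i}\rho$. Since $(2/3)^2+(3/5)^2\le1$, it follows that
$$\tilde T_i(z)-\tilde T_i(z')\in\rho M_i\mathbb B,\qquad M_i:=\big[\,3U,\ \ 5\sqrt{X_i}\,UD^{1/2}\,\big].$$
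By (2), $\|UD^{1/2}\|_F^2\le2r$. Hence $\|M_i\|_F^2\le50r(1+X_i)$, and also $\|M_i\|\le3+5X_i$.

By Theorem 4(1), there are $\frac12$-nets $\mathcal N_1\subseteq W_1\mathbb B$ and $\mathcal Y_i\subseteq M_i\mathbb B$ such that
$$|\mathcal N_1|\le e^{c_1r},\qquad|\mathcal Y_i|\le e^{c_1r(1+X_i)}. \tag{7}$$
We choose $\mathcal Y_i$ as a function of the samples of layer $i$ alone.

Build a tree whose first level is $\mathcal N_1$. The children of a node $\nu\in\mathcal N_i$ are the points $\tilde T_i(\nu)+2^{-i}y$ for $y\in\mathcal Y_i$. These children, counted with multiplicity, form $\mathcal N_{i+1}\subseteq V_{i+1}$. The tree has three properties.

1. Its first $i$ levels depend only on the samples of layers $1,\dots,i-1$. They are therefore independent of $\tilde F_i$.
2. Every $x\in\mathbb B$ has a path $\nu_1,\dots,\nu_L$ with $\|\tilde z_i(x)-\nu_i\|\le2^{-i}$ for all $i$. Indeed, this bound at level $i$ gives $\tilde z_{i+1}(x)-\tilde T_i(\nu_i)\in2^{-i}M_i\mathbb B$, so some child of $\nu_i$ satisfies it at level $i+1$.
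3. By (7), independence, and Lemma 12 with $\theta=2c_1r$, we have $\mathbb E|\mathcal N_i|^2\le e^{8c_1ri}$. Thus $(\mathbb E|\mathcal N_i|^2)^{1/(4q)}\le e^{i/(2k)}$.

**Bound on the remaining layers.** Write $\nu^-$ for the parent of $\nu$. Define
$$G_k=\max_{\nu\in\mathcal N_k,\ \|\nu\|\le3}\|\tilde F_k(\nu)-F_k(\nu)\|,\qquad G_i=\max_{\nu\in\mathcal N_i}\|\tilde F_i(\nu)-\tilde F_{i-1}(\nu^-)\|\quad(k<i\le L),$$
where an empty maximum is zero.

For $i>k$ we have $\tilde F_{i-1}(\nu^-)=\tilde F_i(\tilde T_{i-1}(\nu^-))$, and $\|\nu-\tilde T_{i-1}(\nu^-)\|\le2^{1-i}(3+5X_{i-1})$. Condition on layers $1,\dots,i-1$, bound the maximum by a sum, and use the first inequality of Lemma 9. This gives
$$\mathbb EG_i^{2q}\le\mathbb E\Big[|\mathcal N_i|\big(2^{1-i}(3+5X_{i-1})\big)^{2q}\Big].$$
By Cauchy–Schwarz, property 3, and $\|X_{i-1}\|_{L^{4q}}\le4$, we obtain $\|G_i\|_{L^{2q}}\le46\cdot2^{-i}e^{i/(2k)}$. In the same way, the second inequality of Lemma 9 gives $\|G_k\|_{L^{2q}}\le3\sqrt e\,\tau$.

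Since $e^{1/(2k)}/2\le\sqrt e/2<1$ and $2^{-k}\le\tau$, the sum $G=\sum_{i=k}^LG_i$ satisfies $\|G\|_{L^{2q}}\le c_2\tau$. Here $c_2$ is an absolute constant that does not depend on $c_0$ or $L$. By Markov's inequality, $G\le ec_2\tau$ with probability at least $1-e^{-2q}\ge1-\delta/2$.

**Combining the bounds.** Suppose that $\mathcal E$ holds and that $G\le ec_2\tau$. Take any $x\in\mathbb B$ and its path in the tree. By (6), $\|\nu_k-z_k(x)\|\le2\tau$, so $\|\nu_k\|\le3$. Telescoping along the path gives
$$\begin{aligned}\|\tilde z_L(x)-z_L(x)\|\le{}&\|\tilde z_L(x)-\nu_L\|+\sum_{i=k+1}^L\|\tilde F_i(\nu_i)-\tilde F_{i-1}(\nu_{i-1})\|\\&+\|\tilde F_k(\nu_k)-F_k(\nu_k)\|+\|F_k(\nu_k)-F_k(z_k(x))\|\\ \le{}&\tau+G+2\tau ,\end{aligned}$$
because $F_k$ is 1-Lipschitz. With Lemma 11, the total error is at most $(3+\sqrt2+ec_2)\tau$. Taking $c_0=5+ec_2$ and undoing the normalization completes the proof. ∎

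### A.4 Proof of Theorem 7

Write $\sigma$ for ReLU. By homogeneity we may assume that $\beta=1$ and that $\|A_i\|_F=1$ for all $i$. We first show that a layer is cheaper to prune when its inputs lie near a ray.

**Lemma 14.** Let $\|U\|_F\|W\|_F\le1$, let $v$ be a unit vector or zero, let $\rho\in(0,1]$, and let $m\ge1$. There is a block $h\mapsto\tilde U\sigma(\tilde Wh)$ with at most $m+1$ neurons such that $\|\tilde U\|_F\|\tilde W\|_F\le1+3/\sqrt m$ and
$$\|\tilde U\sigma(\tilde Wh)-U\sigma(Wh)\|\le54\sqrt{\rho/m}$$
for all $h=\alpha v+y$ with $\alpha\in[0,1]$, $y\perp v$ and $\|y\|\le\rho$.

*Proof.* Let $u_j$ be the columns of $U$ and $w_j$ the rows of $W$. Put $\kappa=\sum_j\|u_j\|\|w_j\|\le1$; we may assume that $\kappa>0$. Choose $j$ with probability $\|u_j\|\|w_j\|/\kappa$, and let $\hat u,\hat w$ be the corresponding unit vectors. Then
$$J(h):=U\sigma(Wh)=\kappa\,\mathbb E\,\hat u\,\sigma(\hat w^Th).$$
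Let $J_m$ be the empirical version of $J$ with $m$ independent samples, and let $b=J(v)-J_m(v)$. Then $\mathbb E\|b\|\le1/\sqrt m$. The new block is $J_m(h)+b\,\sigma(v^Th)$. Rescale each of its neurons so that its incoming and outgoing norms agree. This gives $\|\tilde U\|_F\|\tilde W\|_F\le\kappa+\|b\|$.

At $h=\alpha v+y$, the error is $\kappa$ times the centered empirical mean of $\hat u\,g(\alpha,y)$, where
$$g(\alpha,y)=\sigma(\hat w^T(\alpha v+y))-\sigma(\alpha\hat w^Tv).$$
By Gaussian symmetrization, the expected supremum of its norm is at most
$$\frac{\sqrt{2\pi}}m\,\mathbb E\sup_{a\in\mathbb B,\alpha,y}\sum_{t=1}^m\gamma_t\,(\hat u_t^Ta)\,g_t(\alpha,y),$$
where the $\gamma_t$ are independent standard Gaussians.

We have $|g|\le\rho$, and
$$|g(\alpha,y)-g(\alpha',y)|\le2\min\{\rho,|\alpha-\alpha'|\}\le2\sqrt{\rho|\alpha-\alpha'|}.$$
Hence the squared increment of $(\hat u^Ta)g(\alpha,y)$ is at most
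$$3\big[\rho^2(\hat u^T(a-a'))^2+(\hat w^T(y-y'))^2+4\rho|\alpha-\alpha'|\big].$$
Given the samples, the Sudakov–Fernique inequality lets us replace the Gaussian process by
$$\sqrt3\Big[\rho\sum_t\gamma_t'\hat u_t^Ta+\sum_t\gamma_t''\hat w_t^Ty+2\sqrt{\rho m}\,B_\alpha\Big],$$
where $\gamma'$ and $\gamma''$ are independent standard Gaussian sequences and $B$ is an independent Brownian motion. Its expected supremum is at most $\sqrt3(2\rho\sqrt m+2\sqrt{\rho m})\le4\sqrt{3\rho m}$.

So the expected uniform error is at most $18\sqrt{\rho/m}$. By Markov's inequality, with probability at least $\frac13$, neither this error nor $\|b\|$ exceeds three times the bound on its mean. ∎

**Bound on the distance from a ray.** Let $H_i\subseteq\mathbb B$ be the set of outputs of hidden layer $i$ on inputs from $\mathbb B$.

**Lemma 15.** There is a nonnegative unit vector $v_i$ such that $\|h-(v_i^Th)v_i\|\le2^{-(i-1)/4}$ for all $h\in H_i$.

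*Proof.* Let $\mathrm{area}(h,h')$ be the area of the parallelogram spanned by $h$ and $h'$. We claim that, if $h,h'$ are nonnegative and $\|W\|_F\le1$, then
$$\mathrm{area}(\sigma(Wh),\sigma(Wh'))\le2^{-1/2}\,\mathrm{area}(h,h'). \tag{8}$$
We may assume that $h,h'$ are unit vectors, and that $y=Wh$ and $y'=Wh'$ are nonzero. Put $\omega=h^Th'\in[0,1]$.

Suppose first that $y^Ty'\ge0$, and put $\alpha=y^Ty'/\|y\|^2\ge0$. Then
$$\mathrm{area}(\sigma(y),\sigma(y'))\le\|\sigma(y)\|\,\|\sigma(y')-\sigma(\alpha y)\|\le\|y\|\,\|y'-\alpha y\|=\mathrm{area}(y,y').$$
The matrix $W$ multiplies areas by at most the product of its two largest singular values, which is at most $\frac12$. So (8) holds.

Suppose next that $y^Ty'<0$, and let $E=\frac12(\|y\|^2+\|y'\|^2)$. Then
$$E\le\tfrac12\|y-y'\|^2\le1-\omega,\qquad E=\tfrac12\mathrm{tr}\big(W^TW(hh^T+h'h'^T)\big)\le\tfrac12(1+\omega).$$
The left side of (8) is at most $\|y\|\|y'\|\le E\le\sqrt{(1-\omega^2)/2}$. This proves (8).

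By induction, any two vectors of $H_i$ span an area of at most $2^{-(i-1)/2}$. If $H_i=\{0\}$, the lemma is trivial. Otherwise let $h^*$ have the largest norm in $H_i$, and put $v_i=h^*/\|h^*\|$. The distance $\rho$ from $h\in H_i$ to the line through $v_i$ satisfies $\rho^2\le\rho\|h^*\|=\mathrm{area}(h,h^*)$. ∎

**Bound on the depth.** Let $k$ be the smallest integer with $2^{-(k-1)/4}\le\varepsilon/2$. Suppose that $f$ has more than $k$ hidden layers. The part $K$ of the network above hidden layer $k$ is 1-Lipschitz and positively homogeneous. Replace it by the matrix $K(v_k)v_k^T$, whose Frobenius norm is at most 1. Since $v_k^Th\ge0$ on $H_k$, Lemma 15 shows that the output changes by at most $\varepsilon/2$. We are left with at most $k$ hidden layers.

**Bound on the number of neurons.** Put $m_i=\lceil c_3\varepsilon^{-2}2^{-i/8}\rceil$ for a large constant $c_3$. Process the hidden layers from the top down. At layer $i$, apply Lemma 14 with sample size $m_i$ to the current incoming and outgoing matrices, after dividing by the product of their Frobenius norms.

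The layers below are still unchanged. So for $i\ge2$ the inputs of the block lie in $H_{i-1}$, and we take $v=v_{i-1}$ and $\rho_i=2^{-(i-2)/4}$. For $i=1$ we take $v=0$ and $\rho_1=1$. In both cases $\rho_i\le2\cdot2^{-i/4}$.

Step $i$ multiplies the product of all the Frobenius norms by at most $1+3/\sqrt{m_i}$. Since $2^{k/16}\le2/\varepsilon$, we have $\sum_{i\le k}m_i^{-1/2}\lesssim c_3^{-1/2}$. For large $c_3$, the product therefore never exceeds 2.

The part of the network above the block has Lipschitz constant at most the product of its own Frobenius norms. Hence step $i$ changes the output by at most $108\sqrt{\rho_i/m_i}$. These changes sum to
$$108\sum_i\sqrt{\rho_i/m_i}\lesssim\varepsilon c_3^{-1/2}\sum_i2^{-i/16},$$
which is at most $\varepsilon/2$ for large $c_3$. The number of hidden neurons is at most $\sum_{i\le k}(m_i+1)\lesssim\varepsilon^{-2}$. ∎

### A.5 Proof of Theorem 8

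Let $d=\lfloor r/(100\varepsilon^2)\rfloor$, so that $d\ge r$. On $\mathbb R^d$, take $A_1=\sqrt{r/d}\,I$ and $A_2=d^{-1/2}(1,\dots,1)$. This network is $r$-stable with unit scales, its product of Frobenius norms is $\sqrt r$, and it computes
$$f(x)=\frac{\sqrt r}d\sum_j\max(x_j,0).$$

Suppose that $\tilde f$ has at most $d/2$ neurons in its first hidden layer. The kernel of its first matrix then has dimension at least $d/2$. A vertex $v$ of the intersection of this kernel with $[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$. Replacing $v$ by $-v$ if necessary, at least $d/4$ coordinates equal 1.

The point $x=v/\sqrt d$ lies in $\mathbb B$ and satisfies $\tilde f(x)=\tilde f(0)$, while
$$f(x)-f(0)\ge\tfrac14\sqrt{r/d}\ge\tfrac52\varepsilon .$$
So the error exceeds $\varepsilon$ at $x$ or at $0$. An $\varepsilon$-approximation must therefore have more than $d/2\ge r/(400\varepsilon^2)$ neurons in its first hidden layer. ∎
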